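# WORST CASE CONVERGENCE RATES OF THE HIGHER ORDER POWER METHOD IN BEST RANK ONE APPROXIMATIONS OF TENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher order power method (HOPM) is the standard iteration for approximating a real $n_1\times\cdots\times n_d$ tensor by a tensor of rank one. Hu and Li proved that its iterates converge at the rate $O(k^{-1/(p-2)})$ with $p=d(3d-3)^{n_1+\cdots+n_d}$. In this paper, we study the best possible value $p^*$ of $p$. We first give an explicit upper bound that is independent of the largest dimension and polynomial in the second largest. We then show that $p^*=2n$ for $2\times n\times n'$ tensors with $n\le n'$, and we find the exact order of $p^*$ when all but two dimensions are fixed. In both cases the lower bound comes from an open set of initial points converging to a best rank one approximation. Finally, we show that in every format $\log p^*$ agrees, up to absolute constant factors, with the logarithm of an explicit multinomial coefficient.

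*2020 Mathematics Subject Classification.* 15A69; 65K10; 14P10.

*Key words and phrases.* Tensor, best rank one approximation, higher order power method, Łojasiewicz exponent, worst case convergence rate.

## 1. Introduction

Rank one approximation is a basic step in many computations with tensors. It amounts to maximizing a multilinear form over a product of spheres. The higher order power method (HOPM) of De Lathauwer, De Moor and Vandewalle [5] does this one sphere at a time. Wang and Chu [21] proved convergence of the iterates for generic tensors, and Uschmajew [19] proved it for all tensors. Espig and Khachatryan [7] gave examples in which the convergence is sublinear.

Hu and Li [12, Theorem 3.2] obtained an explicit rate for every tensor. They showed that the iterates $\mathbf x^{(k)}$ and the objective values $\sigma_k$ satisfy

$$\|\mathbf x^{(k)}-\mathbf x^*\|=O\big(k^{-\frac1{p-2}}\big),\qquad \sigma^*-\sigma_k=O\big(k^{-\frac p{p-2}}\big)\tag{1}$$

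with $p=d(3d-3)^N$ and $N=n_1+\cdots+n_d$. They also proved linear convergence for almost all tensors. Their value of $p$ comes from the effective Łojasiewicz inequality of D'Acunto and Kurdyka [4]. Other effective inequalities are available, for isolated zeros [11, 14] and for semialgebraic functions [3], but their exponents are also exponential in the number of variables. We know of no published improvement of (1) that uses the tensor structure, and of no published lower bound on $p$ that grows with the dimensions.

This leaves two questions. How does the best value $p^*$ of $p$ depend on the dimensions? Are there tensor spaces in which it can be found exactly? To state our answers, number the modes so that $2\le n_1\le\cdots\le n_d$, and put

$$m_i=n_i-1,\qquad m=m_1+\cdots+m_{d-2},\qquad M=m+m_{d-1},\qquad B=\frac{M!}{m_1!\cdots m_{d-1}!}.\tag{2}$$

The contributions of this paper are as follows.

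1. We prove (1) with an explicit $p\le\min\{4^mB,\ d^{N-d}\}+1$ (Theorem 3.3). The number $4^mB$ does not involve $n_d$ and is a polynomial of degree $m$ in $n_{d-1}$.

2. We show that $p^*=2n$ for $2\times n\times n'$ tensors with $n\le n'$. When $n_1,\dots,n_{d-2}$ are fixed, $p^*$ has exact order $n_{d-1}^{\,m}$ (Corollary 4.5).

3. We show that, for an absolute constant $c>0$ and all formats,
$$(c/\log d)^mB\le p^*\le 4^mB+1\qquad\text{and}\qquad B^c\le p^*\le B^3+1.$$
The factor $\log d$ can be dropped when $n_1=\cdots=n_{d-2}$. Moreover, $p^*=B^{1+o(1)}$ whenever $B^{1/m}\to\infty$ (Theorem 5.1).

All our lower bounds are proved by constructing actual HOPM sequences, so they limit every possible convergence analysis.

The paper is organized as follows. Section 2 collects notation and known results. Section 3 proves the upper bound. Section 4 constructs sequences that converge slowly to best rank one approximations. Section 5 proves the lower bounds for arbitrary formats.

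## 2. Preliminaries

Throughout, $d\ge3$, the format $\mathbf n=(n_1,\dots,n_d)$ is ordered as above, and we use the notation (2). The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

**2.1. Notation and charts.** We identify a tensor $\mathcal A$ with the multilinear form
$$G(\mathbf x)=\langle\mathcal A,\mathbf x_1\otimes\cdots\otimes\mathbf x_d\rangle\quad\text{on}\quad\mathbb S=\mathbb S^{n_1-1}\times\cdots\times\mathbb S^{n_d-1}.$$
The critical points of $G$ on $\mathbb S$ are the *singular vector tuples*, and its critical values are the *singular values*. The global maximizers give the best rank one approximations.

A polynomial in several blocks of variables is *multi-affine* if it has degree at most one in each block. In the chart

$$\mathbf x_i=(1,\mathbf u_i)/\sqrt{\nu_i},\qquad \mathbf u_i\in\mathbb R^{m_i},\qquad \nu_i=1+\mathbf u_i^{\mathsf T}\mathbf u_i,\tag{3}$$

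the multilinear forms are exactly the functions $G=P(\mathbf u)/\sqrt{\nu_1\cdots\nu_d}$ with $P$ multi-affine. After orthogonal changes of bases, any given point of $\mathbb S$ is the origin of this chart. We write $\nabla_i$ for the gradient in the $i$-th block.

**2.2. Two counting numbers.** Let $\hat t_i=\sum_{j\ne i}t_j$. Define $\alpha(\mathbf n)$ and $\beta(\mathbf n)$ as the coefficients

$$\alpha(\mathbf n)=\Big[\prod_{i\le d}t_i^{m_i}\Big]\prod_{i\le d}\sum_{j=0}^{m_i}\hat t_i^{\,j}t_i^{m_i-j},\qquad
\beta(\mathbf n)=\Big[\prod_{i<d}t_i^{m_i}\Big]\prod_{i<d}(2t_1+\cdots+2t_{d-1}-t_i)^{m_i}.$$

Friedland and Ottaviani [8] showed that $\alpha(\mathbf n)$ counts the singular vector tuples of a generic complex tensor. A solution of a square system is *nonsingular* if the Jacobian matrix is invertible there.

**Lemma 2.1.**

(i) *For $i\le d$, let $(c_i,\mathbf b_i)$ be a $\mathbb C\times\mathbb C^{m_i}$-valued multi-affine function of the blocks $\mathbf u_j$, $j\ne i$. The system $\mathbf b_i-c_i\mathbf u_i=\mathbf 0$, $i\le d$, has at most $\alpha(\mathbf n)$ nonsingular complex solutions.*

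(ii) *Consider a system in $\mathbf u_1,\dots,\mathbf u_{d-1}$ that has, for each $i<d$, exactly $m_i$ equations of degree at most one in $\mathbf u_i$ and at most two in every other block. It has at most $\beta(\mathbf n)$ nonsingular complex solutions.*

(iii) *$\alpha(\mathbf n)\le d^{N-d}$ and $\beta(\mathbf n)\le4^mB$.*

*Proof.* (i) The vector $\mathbf b_i-c_i\mathbf u_i$ represents $(c_i,\mathbf b_i)$ modulo the line through $(1,\mathbf u_i)$. So the system is the local form of a global section of the bundle $R(\mathbf n)$ of [8, (2.6)]. Such sections generate the bundle, and a generic one has exactly $\alpha(\mathbf n)$ zeros [8, Lemma 3 and Theorem 4]. Nonsingular zeros persist under small perturbations, which gives the bound.

(ii) This is the multihomogeneous Bézout theorem [17, Chapter 8].

(iii) Setting all $t_i=1$ gives $\alpha(\mathbf n)\le\prod_i\sum_{j\le m_i}(d-1)^j\le d^{N-d}$. For $\beta(\mathbf n)$, there are $B$ ways to pick one variable from each of the $M$ linear factors so that $t_i$ is picked $m_i$ times. A factor with index $i$ contributes $1$ if $t_i$ is picked and $2$ otherwise. At most $m$ factors with index $d-1$ contribute $2$, and there are only $m$ other factors. □

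**2.3. The higher order power method.** Fix any order in which to visit the modes. A *sweep* replaces $\mathbf x_i$ by $\nabla_iG(\mathbf x)/\|\nabla_iG(\mathbf x)\|$ for each $i$ in turn, using the latest values of the other blocks. A *HOPM sequence* $\{\mathbf x^{(k)}\}$ is obtained by repeated sweeps from some $\mathbf x^{(0)}\in\mathbb S$ with $G(\mathbf x^{(0)})\neq0$. We put $\sigma_k=G(\mathbf x^{(k)})$. All our results hold for every visiting order.

**Lemma 2.2** ([19]; [12, (17), (19) and Remark 3.5]). *Every HOPM sequence converges to a singular vector tuple $\mathbf x^*$ with $\sigma^*=G(\mathbf x^*)>0$. For $k\ge1$,*
$$\sigma_{k+1}-\sigma_k\ge c\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|^2,\qquad\|\operatorname{grad}G(\mathbf x^{(k)})\|\le C\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|,$$
*where $\operatorname{grad}$ is the gradient on $\mathbb S$.*

**Definition 2.3.** A HOPM sequence has *index* $q>2$ if
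$$\|\mathbf x^{(k)}-\mathbf x^*\|\asymp k^{-\frac1{q-2}}\quad\text{and}\quad\sigma^*-\sigma_k\asymp k^{-\frac q{q-2}}\qquad(k\to\infty).$$
We let $p^*=p^*(\mathbf n)$ be the infimum of the $p>2$ for which (1) holds for all HOPM sequences of all tensors of format $\mathbf n$. As in [12], the constants in (1) may depend on the sequence.

Thus $p^*\ge2$, and a sequence of index $q$ shows that neither estimate in (1) holds with $p<q$.

To construct such a sequence we may use a smaller format, with dimension one allowed, and pad the tensor with zeros. Indeed, a sweep for the padded tensor depends only on the normalized projections of the blocks onto the original subspaces. For the same reason, padding preserves the existence of an open set of initial points with a given index.

**2.4. Łojasiewicz's inequality.** An analytic function $f$ that vanishes at a point has *property* Ł$(p)$ there if
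$$\|\nabla f\|\ge c|f|^{1-1/p}$$
nearby. This property is invariant under analytic changes of coordinates. It is also invariant under multiplication by a nonvanishing analytic function $\omega$, since $\|\nabla(\omega f)\|\ge c\|\nabla f\|-C|f|$. For $p\ge2$ it passes from $f(\mathbf u)$ to $f(\mathbf u)+\|\mathbf w\|^2$.

We also use the Morse lemma with parameters (see [1]).

**Lemma 2.4.** *Let $f(\mathbf y,\mathbf z)$ be real analytic, with $\nabla_{\mathbf y}f(\mathbf 0)=\mathbf 0$ and $\nabla^2_{\mathbf{yy}}f(\mathbf 0)$ nonsingular. Let $\mathbf y(\mathbf z)$ be the local solution of $\nabla_{\mathbf y}f=\mathbf 0$. In suitable analytic local coordinates $(\mathbf w,\mathbf z)$,*
$$f=Q(\mathbf w)+f(\mathbf y(\mathbf z),\mathbf z),$$
*where $Q$ is a quadratic form with the signature of $\nabla^2_{\mathbf{yy}}f(\mathbf 0)$.*

## 3. Sublinear convergence rate analysis

In this section we bound the Łojasiewicz exponent of $G$ by the counting numbers of Section 2.2 and deduce the improved rate. Singular vector tuples need not be isolated, so the argument must allow critical sets of positive dimension.

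**3.1. Exponents from counting zeros.** For isolated critical points, bounds of the following kind go back to Teissier [18]. The use of the normalized blow-up comes from Lejeune-Jalabert and Teissier [15]. The idea of bounding its multiplicities by a Bézout number is that of Ein and Lazarsfeld [6].

**Lemma 3.1.** *Let $X\subseteq\mathbb C^r$ be Zariski open. Let $f:X\to\mathbb C$ and $\mathbf s:X\to\mathbb C^r$ be regular, with $\nabla f=U\mathbf s$ for a regular and everywhere invertible matrix $U$. Let $\mathcal V$ be a linear space of affine maps $\mathbb C^r\to\mathbb C^r$ that contains the constants. Suppose that*

(a) *at every zero $\mathbf u$ of $\mathbf s$, each linear map $\ker D\mathbf s(\mathbf u)\to\mathbb C^r$ is the restriction of $D\mathbf v$ for some $\mathbf v\in\mathcal V$;*

(b) *for every $\mathbf v\in\mathcal V$, the map $\mathbf s-\mathbf v$ has at most $\mu$ nonsingular zeros in $X$.*

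*Then $f$ has property* Ł$(\mu+1)$ *at every common zero $\mathbf u^*$ of $f$ and $\mathbf s$.*

*Proof.* We may assume $\mathbf s\not\equiv\mathbf 0$. Let $Z=\{\mathbf s=\mathbf 0\}$, and let $Y$ be the normalization of the closure in $X\times\mathbb P^{r-1}$ of the graph of $[\mathbf s]:X\setminus Z\to\mathbb P^{r-1}$. The projection $\pi:Y\to X$ is proper and is an isomorphism over $X\setminus Z$. Locally on $Y$ we have $\mathbf s\circ\pi=e\,\xi$, where $e$ is a scalar function and $\xi$ is a nowhere vanishing lift of the map $Y\to\mathbb P^{r-1}$.

Let $E$ be an irreducible component of the hypersurface $\pi^{-1}(Z)$ that meets $\pi^{-1}(\mathbf u^*)$. At a general point of $E$, both $Y$ and $\pi^{-1}(Z)$ are smooth, and the finite map $E\to X\times\mathbb P^{r-1}$ is an immersion. Choose coordinates $(t,\mathbf w)$ centered at such a point, with $E=\{t=0\}$. After rescaling $\xi$,
$$\mathbf s\circ\pi=t^a\xi(t,\mathbf w)$$
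for some $a\ge1$. The differential of $f\circ\pi$ vanishes on $E$, so $f\circ\pi$ equals $f(\mathbf u^*)=0$ on $E$. By the chain rule, $\partial_t(f\circ\pi)$ is divisible by $t^a$. Hence $f\circ\pi$ vanishes along $E$ to order at least $a+1$.

We claim that $a\le\mu$. Put $\mathbf u_0=\pi(0,\mathbf 0)$ and $\mathcal K=\ker D\mathbf s(\mathbf u_0)$. The map
$$(\lambda,\mathbf w)\mapsto\big(\pi(0,\mathbf w),\ \lambda\xi(0,\mathbf w)\big)$$
is an immersion at $(1,\mathbf 0)$. Since $\mathbf s(\pi(0,\mathbf w))=\mathbf 0$, the image of its derivative is an $r$-dimensional subspace of $\mathcal K\times\mathbb C^r$. The graph of a generic linear map $R:\mathcal K\to\mathbb C^r$ meets this subspace only at zero. By (a), we can choose $\mathbf v\in\mathcal V$ with $D\mathbf v|_{\mathcal K}=R$ and $\mathbf v(\mathbf u_0)=\xi(0,\mathbf 0)$. The system

$$\lambda\xi(t,\mathbf w)-\mathbf v(\pi(t,\mathbf w))=\mathbf 0\tag{4}$$

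then holds at $(t,\lambda,\mathbf w)=(0,1,\mathbf 0)$ and has invertible derivative in $(\lambda,\mathbf w)$ there. It therefore defines holomorphic functions $\lambda(t)$ and $\mathbf w(t)$.

For small $\epsilon\neq0$, the equation $t^a=\epsilon\lambda(t)$ has $a$ distinct simple nonzero roots near $0$. Each gives a nonsingular solution of (4) together with $t^a=\epsilon\lambda$. Eliminating $\lambda$, we get $a$ nonsingular zeros of $(\mathbf s-\epsilon\mathbf v)\circ\pi$ outside $\pi^{-1}(Z)$. Now (b) gives $a\le\mu$.

The order of $(f\circ\pi)^\mu/e^{\mu+1}$ along $E$ is thus at least $\mu(a+1)-(\mu+1)a\ge0$. As $Y$ is normal, this quotient is regular near every point of the compact fiber $\pi^{-1}(\mathbf u^*)$. Since $\pi$ is proper, $|f|^\mu\le C\|\mathbf s\|^{\mu+1}\le C\|\nabla f\|^{\mu+1}$ near $\mathbf u^*$. □

**3.2. The exponent at a singular vector tuple.** Define

$$p(\mathbf n)=\begin{cases}2n_2&\text{if }d=3\text{ and }n_1=2,\\ 1+\min\{\alpha(\mathbf n),\beta(\mathbf n)\}&\text{otherwise.}\end{cases}\tag{5}$$

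**Proposition 3.2.** *At every singular vector tuple with singular value $\sigma>0$, the function $\sigma-G$ on $\mathbb S$ has property* Ł$(p(\mathbf n))$.

*Proof.* We center the chart (3) at the tuple.

[The bound $\alpha+1$] It suffices to treat
$$f=\sigma^2-G^2=\sigma^2-\frac{P^2}{\nu_1\cdots\nu_d}.$$
This function is regular on the complex open set $X=\{P\nu_1\cdots\nu_d\ne0\}$. Write $P=P_i+\mathbf u_i^{\mathsf T}\nabla_iP$, where $P_i$ and $\nabla_iP$ do not involve $\mathbf u_i$. Put $\mathbf s_i=\nabla_iP-P_i\mathbf u_i$. Then
$$\mathbf u_i^{\mathsf T}\mathbf s_i=P-\nu_iP_i,\qquad\nabla_if=-\frac{2P}{\nu_1\cdots\nu_d}\Big(I-\frac{\mathbf u_i\mathbf u_i^{\mathsf T}}{\nu_i}\Big)\mathbf s_i,$$
and the matrix in parentheses has determinant $1/\nu_i$.

Let $\mathcal V$ consist of the affine maps whose $i$-th block does not involve $\mathbf u_i$, for every $i$. Lemma 2.1(i) gives hypothesis (b) of Lemma 3.1 with $\mu=\alpha(\mathbf n)$. At a zero of $\mathbf s$ in $X$, the diagonal blocks of $D\mathbf s$ are $-P_iI$, with $P_i=P/\nu_i\neq0$. So for every square matrix $R$ there is a block diagonal matrix $R_0$ such that $R-R_0D\mathbf s$ has zero diagonal blocks. This matrix agrees with $R$ on $\ker D\mathbf s$, which proves (a). Hence Ł$(\alpha(\mathbf n)+1)$ holds.

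[The bound $\beta+1$] We eliminate the largest mode. Let $\mathbf b\in\mathbb R^{n_d}$ be the contraction of $\mathcal A$ with $(1,\mathbf u_1),\dots,(1,\mathbf u_{d-1})$, and put $\widehat G=\|\mathbf b\|/\sqrt{\nu_1\cdots\nu_{d-1}}$. Then
$$\sigma-G=(\sigma-\widehat G)+\tfrac12\widehat G\,\big\|\mathbf x_d-\mathbf b/\|\mathbf b\|\big\|^2.$$
By Lemma 2.4, there are local coordinates $(\mathbf u_1,\dots,\mathbf u_{d-1},\mathbf w)$ in which

$$\sigma-G=\omega F+\|\mathbf w\|^2,\qquad F=\sigma^2\nu_1\cdots\nu_{d-1}-\mathbf b^{\mathsf T}\mathbf b.\tag{6}$$

Here $\omega$ is a positive analytic function of $\mathbf u_1,\dots,\mathbf u_{d-1}$, so it suffices to treat $F$. This polynomial has degree at most two in each block. Apply Lemma 3.1 with $X=\mathbb C^M$, $\mathbf s=\nabla F$, and $\mathcal V$ the space of all affine maps. By Lemma 2.1(ii), we obtain Ł$(\beta(\mathbf n)+1)$.

[The bound $2n_2$] Let $d=3$, $n_1=2$ and $n=n_2$, and write $u$ for the scalar $\mathbf u_1$. Then $F$ is the restriction to $\mathbf y=(1,\mathbf u_2)$ of
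$$\widetilde F(u,\mathbf y)=\mathbf y^{\mathsf T}S(u)\mathbf y,$$
where $S$ is a symmetric $n\times n$ matrix polynomial of degree at most two. On this hyperplane Euler's identity gives $\|\nabla\widetilde F\|\le C(\|\nabla F\|+|F|)$. So the base point is critical for $\widetilde F$, and it suffices to prove Ł$(2n)$ for $\widetilde F$.

By Rellich's theorem [13, Section II.6], $S(u)$ is diagonalized by an analytic family of orthogonal matrices. Suppose $r$ of its eigenvalues are not identically zero. Their product is the sum of the principal $r\times r$ minors, a polynomial of degree at most $2r$. After an invertible linear change of $\mathbf y$ that depends analytically on $u$, we therefore have
$$\widetilde F=\sum_{j=1}^r\pm u^{a_j}z_j^2,\qquad\sum_{j=1}^ra_j\le2r\le2n.$$
The base point is $(0,\mathbf z^*)$ with $\mathbf z^*\neq\mathbf 0$.

Let $F_a$ be the sum of the terms with $a_j=a$. At a nearby point put $\gamma=\|\nabla\widetilde F\|$ and $\phi=|\widetilde F|$, and assume $0<\phi\le1$. We have

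$$|F_a|\le C|u|^a,\qquad|u|^a|F_a|\le\gamma^2,\qquad\Big|\sum_aaF_a\Big|\le|u|\gamma.\tag{7}$$

The last two bounds come from the derivatives in $\mathbf z$ and in $u$. Call $a$ *active* if $|F_a|\ge\phi/(8n)$. The inactive exponents contribute at most $\phi/8$ to $\sum|F_a|$ and at most $\phi/4$ to $\sum a|F_a|$. In particular, some exponent is active.

Suppose $a<b$ are both active. Since $a+b\le2n$, we have $a\le n-1$ and $a/b\le1-1/n$. By (7), $|u|\ge c\phi^{1/b}$, and so $\gamma^2\ge c\phi^{1+a/b}\ge c\phi^{2-1/n}$, as required.

Suppose only $a$ is active, so that $\frac78\phi\le|F_a|\le\frac98\phi$. If $a=0$, then $\gamma^2\ge c\phi$, which suffices. If $a\ge1$, then (7) gives $|u|\gamma\ge\phi/2$ and $\gamma^2\ge c|u|^a\phi$. Hence $\gamma^{a+2}\ge c\phi^{a+1}$, which suffices when $a\le2n-2$.

It remains to treat $a\in\{2n-1,2n\}$. Then $r=n$, exactly one index $j$ has $a_j=a$, and the other exponents add up to at most one. Criticality forces $z_i^*=0$ for all $i\ne j$: use $\partial_{z_i}$ if $a_i=0$, and $\partial_u$ if $a_i=1$. Thus $z_j^*\ne0$, so $|u|^a\le C\phi$. We conclude that $\gamma\ge\phi/(2|u|)\ge c\phi^{1-1/a}\ge c\phi^{1-1/(2n)}$. □

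**3.3. The convergence rate.** We can now state the first main result.

**Theorem 3.3 (Improved Sublinear Convergence Rate).** *Every HOPM sequence for every nonzero tensor of format $\mathbf n$ satisfies (1) with $p=p(\mathbf n)$. In particular,*
$$p^*(\mathbf n)\le p(\mathbf n)\le\min\{4^mB,\ d^{N-d}\}+1.$$

*Proof.* The passage from the exponent to the rate is standard [2, 12]. Put $e_k=\sigma^*-\sigma_k$ and $s_k=\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|$. If $e_k=0$ for some $k\ge1$, the sequence is eventually constant. Otherwise Lemma 2.2 and Proposition 3.2 give, for large $k$,
$$e_k-e_{k+1}\ge c\,s_ke_k^{1-1/p}\ge c\,e_k^{2-2/p}.$$
Convexity of $x^{2/p-1}$ yields $e_{k+1}^{2/p-1}-e_k^{2/p-1}\ge c$, so $e_k=O(k^{-p/(p-2)})$. Concavity of $x^{1/p}$ yields $s_k\le C(e_k^{1/p}-e_{k+1}^{1/p})$. Summing gives $\|\mathbf x^{(k)}-\mathbf x^*\|\le Ce_k^{1/p}$, which proves (1).

The bound on $p(\mathbf n)$ follows from Lemma 2.1(iii). In the first case of (5) it is immediate, since $B=n_2$ and $N\ge2n_2+2$. □

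**Remark 3.4.** The table compares the two values of $p$.

| Format | $p$ in [12] | $p(\mathbf n)$ |
|---|---|---|
| $2\times2\times2$ | $139968$ | $4$ |
| $3\times3\times3$ | $30233088$ | $34$ |
| $2\times10\times10$ | about $3.9\cdot10^{17}$ | $20$ |

## 4. Slow convergence to best rank one approximations

A large Łojasiewicz exponent does not by itself produce a slow sequence. In this section we give a local condition that does, and we construct tensors satisfying it at a global maximizer.

**4.1. A sufficient condition for slow convergence.** The next proof combines the energy identity behind the Ostrowski–Reich theorem for the Gauss–Seidel method [20] with a Lyapunov–Perron argument.

**Proposition 4.1.** *Suppose that, in analytic local coordinates $\mathbf y=(\mathbf w,t,\mathbf z)$ centered at a point of $\mathbb S$,*
$$f:=1-G=\tfrac12\mathbf w^{\mathsf T}H\mathbf w+t^q,$$
*where $H$ is symmetric and nonsingular, $t$ is a scalar, $q\ge3$ is an integer, and $\mathbf z$ may be absent. Then some HOPM sequence has index $q$ and limit value $1$. If $H$ is positive definite, this holds for a nonempty open set of initial points.*

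*Proof.* The center is a singular vector tuple with singular value $1$. So a sweep is an analytic map near the center and fixes it. We mark the result of a sweep by a superscript $+$.

First use the chart (3) at the center, with the blocks numbered in visiting order. The updates satisfy
$$\nabla_if(\mathbf u_1^+,\dots,\mathbf u_i^+,\mathbf u_{i+1},\dots,\mathbf u_d)=\mathbf 0.$$
Integrating the Hessian along segments gives $\nabla f(\mathbf u)+L(\mathbf u)(\mathbf u^+-\mathbf u)=\mathbf 0$ with $L$ continuous. Here $L(\mathbf 0)$ is the block lower triangular part of $\nabla^2f(\mathbf 0)$, including the diagonal blocks, which are identity matrices. Thus $L(\mathbf 0)$ is invertible and $L(\mathbf 0)+L(\mathbf 0)^{\mathsf T}-\nabla^2f(\mathbf 0)=I$. With $T=L^{-1}$ and $T_0=T(\mathbf 0)$,

$$\mathbf u^+=\mathbf u-T(\mathbf u)\nabla f(\mathbf u),\qquad T_0+T_0^{\mathsf T}-T_0^{\mathsf T}\nabla^2f(\mathbf 0)T_0\succ0.\tag{8}$$

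A change of coordinates with Jacobian $A$ at the origin preserves both statements, with $T_0$ replaced by $AT_0A^{\mathsf T}$. So we may use (8) in the coordinates $\mathbf y$. For a nonzero complex vector $\xi$, write $-T_0\xi=\Delta=(\Delta_{\mathbf w},\Delta_t,\Delta_{\mathbf z})$. Then (8) says

$$2\operatorname{Re}(\xi^{\mathsf H}\Delta)+\Delta_{\mathbf w}^{\mathsf H}H\Delta_{\mathbf w}<0.\tag{9}$$

For $t>0$ substitute $\mathbf w=t^{q-1}\mathbf v$, so that $\nabla f=t^{q-1}(H\mathbf v,q,\mathbf 0)$. Put $\Delta(\mathbf v)=-T_0(H\mathbf v,q,\mathbf 0)$. As $(t,\mathbf z)\to\mathbf 0$, uniformly for bounded $\mathbf v$,

$$t^+=t+t^{q-1}(\Delta_t(\mathbf v)+o(1)),\qquad\mathbf z^+=\mathbf z+O(t^{q-1}),\qquad\mathbf v^+=\mathbf v+\Delta_{\mathbf w}(\mathbf v)+o(1).\tag{10}$$

The last relation uses $t^+/t\to1$, which holds because $q\ge3$.

Let $J$ be the linear part of $\mathbf v\mapsto\mathbf v+\Delta_{\mathbf w}(\mathbf v)$. Taking $\xi=(H\mathbf v,0,\mathbf 0)$ in (9) gives

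$$(J\mathbf v)^{\mathsf H}H(J\mathbf v)<\mathbf v^{\mathsf H}H\mathbf v\qquad(\mathbf v\ne\mathbf 0).\tag{11}$$

So $J$ has no eigenvalue of modulus one. In particular, there is a unique $\bar{\mathbf v}$ with $\Delta_{\mathbf w}(\bar{\mathbf v})=\mathbf 0$. Taking $\xi=(H\bar{\mathbf v},q,\mathbf 0)$ in (9) shows that $c_0:=-\Delta_t(\bar{\mathbf v})>0$.

Split $\mathbf v-\bar{\mathbf v}=(\mathbf v',\mathbf v'')$ and $J=J'\oplus J''$ along the stable and unstable subspaces. Choose norms with $\|J'\|,\|(J'')^{-1}\|\le\theta<1$. Consider the set
$$\Omega=\{0<t\le t_0,\ \ \|\mathbf z\|\le C_0(t_0-t),\ \ \|\mathbf v'\|\le\eta,\ \ \|\mathbf v''\|\le\eta\}.$$
By (10), we can choose first $\eta$ small, then $C_0$ large, and then $t_0$ small, so that on $\Omega$
$$\tfrac12c_0t^{q-1}\le t-t^+\le2c_0t^{q-1}\le t/2,\qquad\|\mathbf z^+-\mathbf z\|\le C_0(t-t^+),$$
$$\mathbf v^+-\bar{\mathbf v}=(J'\mathbf v'+\rho',\ J''\mathbf v''+\rho''),\qquad\|\rho'\|,\|\rho''\|\le(1-\theta)\eta.$$
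A sweep therefore preserves all the constraints of $\Omega$, except possibly the one on $\mathbf v''$.

Given any sequence $(\mathbf v_k'')_{k\ge0}$ in the closed $\eta$-ball, define $(t_k,\mathbf z_k,\mathbf v_k')$ recursively from $(t_0,\mathbf 0,\mathbf 0)$ by the corresponding components of the sweep. The resulting points lie in $\Omega$. Let $\rho_k''$ be the value of $\rho''$ at the $k$-th point. The map
$$(\mathbf v_k'')_k\longmapsto\big((J'')^{-1}(\mathbf v_{k+1}''-\rho_k'')\big)_k$$
is continuous in the product topology. It sends the product of the balls into itself, because $\theta(2-\theta)\le1$. By the Schauder–Tychonoff theorem it has a fixed point, and a fixed point gives a HOPM sequence in $\Omega$. If $H\succ0$, then (11) shows that there is no unstable subspace, so every initial point in $\Omega$ gives such a sequence.

Along any HOPM sequence in $\Omega$ we have $t_{k+1}^{2-q}-t_k^{2-q}\asymp1$, and hence $t_k\asymp k^{-1/(q-2)}$. Also $\mathbf w_k=O(t_k^{q-1})$, and $\mathbf z_k$ has a limit $\mathbf z_\infty$ with $\|\mathbf z_k-\mathbf z_\infty\|\le C_0t_k$. So the distance to the limit is $\asymp t_k$, and $f=t_k^q+O(t_k^{2q-2})$. The index is therefore $q$. □

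**4.2. Multi-affine chains.** We next construct multi-affine equations with a high order of contact.

**Definition 4.2.** A *chain with exponent $q$* in $r$ variables is a list $(\ell,\mathbf g,h)$ of multi-affine polynomials vanishing at the origin, with $\mathbf g=(g_1,\dots,g_{r-1})$. We require that $(\ell,\mathbf g)$ is a local coordinate system and that $h=\ell^q(1+o(1))$ on the curve $\mathbf g=\mathbf 0$.

For a list $\boldsymbol\kappa$ of nonnegative integers with decreasing rearrangement $\kappa_{(1)}\ge\kappa_{(2)}\ge\cdots$, put

$$\Lambda(\boldsymbol\kappa)=\prod_{j\ge1}\big(\#\{i:\kappa_i\ge j\}\big)!=\prod_{i\ge1}i^{\,\kappa_{(i)}}.\tag{12}$$

We abbreviate $\Lambda=\Lambda(m_1,\dots,m_{d-2})$.

The factor $a^\kappa$ in the next lemma is a multi-affine version of the classical example $x_{j+1}=x_j^a$ (see [14]). The factorials come from a spanning property of square-free products, known from star configurations [10]. Applying it along a generic flag was suggested by the work of Fulger and Lozovanu [9].

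**Lemma 4.3.** *Let $a\ge1$ be an integer. Consider blocks of sizes $\kappa_i$ with sum $\kappa\ge1$, and an auxiliary block of size at least $(a-1)\kappa$. In these variables there is a chain with exponent $a^\kappa\Lambda(\boldsymbol\kappa)$ whose $\ell$ does not involve the auxiliary block.*

*Proof.* Divide the non-auxiliary variables into *layers*: the $j$-th layer consists of the $j$-th variable of each block that has one. In a layer $\xi_1,\dots,\xi_L$, introduce coordinates $\delta_1,\dots,\delta_L$ by
$$\xi_i=\sum_{j=1}^Li^{\,j-1}\delta_j.$$
On the subspace $\delta_{j+1}=\cdots=\delta_L=0$, any $j$ of the $\xi_i$ form a basis of the linear forms, by Vandermonde's determinant.

Put $e_j=L-j+1$. A monomial of degree $e_j$ in the $\xi_i$ that is not square-free omits at least $j$ variables. On the subspace, we can express one copy of a repeated variable through the omitted ones. This increases the number of distinct variables. Repeating the step, we find a combination $P_j$ of square-free monomials of degree $e_j$ with
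$$P_j\equiv\delta_j^{e_j}\pmod{\delta_{j+1},\dots,\delta_L}.$$
It is multi-affine, since the $\xi_i$ lie in different blocks. Note that $P_L=\delta_L$, and that $e_j\ge2$ for $j<L$.

Concatenating the layers gives linear coordinates $\delta_1,\dots,\delta_\kappa$ and multi-affine polynomials $P_1,\dots,P_\kappa$ with

$$P_j=\delta_j^{e_j}+o\Big(\sum_{j<i\le\kappa}|\delta_i|\Big),\qquad\prod_je_j=\Lambda(\boldsymbol\kappa).\tag{13}$$

Label $(a-1)\kappa$ auxiliary variables as $y_{j,l}$, where $1\le j\le\kappa$ and $1\le l<a$. Put $y_{j,0}=1$, and put $y_{j,a}=\delta_{j+1}$ for $j<\kappa$. Let $\mathbf g$ consist of the unused auxiliary variables and the polynomials
$$y_{j,l}-y_{j,l-1}P_j\qquad\big(1\le j\le\kappa,\ 1\le l\le a,\ (j,l)\neq(\kappa,a)\big).$$
Let $\ell=\delta_1$ and $h=y_{\kappa,a-1}P_\kappa$. All of these are multi-affine. The linear part of $(\ell,\mathbf g)$ is unitriangular, so $(\ell,\mathbf g)$ is a coordinate system.

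Write $\delta_{\kappa+1}=h$. On the curve $\mathbf g=\mathbf 0$ we have $\delta_{j+1}=P_j^a$. We show that $\delta_{j+1}=\delta_j^{ae_j}(1+o(1))$ by downward induction on $j$. By the induction hypothesis, the sum in (13) is $O(|\delta_{j+1}|)$, and so it is $O(|P_j|)$. For $j=\kappa$ the sum is empty. Hence $P_j=\delta_j^{e_j}(1+o(1))$, which completes the induction. Composing these relations gives the stated exponent. □

**4.3. Exact worst case rates.** Our tensors are orthogonal projections onto a subspace that has high contact with the rank one tensors.

**Theorem 4.4 (Slow Convergence to a Best Rank One Approximation).** *Let $a\ge2$ be an integer and put $\bar n=(a-1)m+1$. Suppose that*
$$n_{d-1}\ge\bar n\quad\text{and}\quad n_d\ge n_1\cdots n_{d-2}\,\bar n-am.$$
*Then, for some tensor of format $\mathbf n$ and all initial points in a nonempty open set, HOPM converges to a global maximizer with index $2a^m\Lambda$.*

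*Proof.* Take the chain of Lemma 4.3 for $\boldsymbol\kappa=(m_1,\dots,m_{d-2})$, with an auxiliary block of size $\bar n-1$. It has $am$ variables and exponent $q=a^m\Lambda$. Multi-affine polynomials in these variables correspond to linear functionals on
$$V=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_{d-2}}\otimes\mathbb R^{\bar n},$$
evaluated at $\bigotimes_{i<d}(1,\mathbf u_i)$. The polynomials $g_1,\dots,g_{am-1},h$ are linearly independent, so their common kernel $W\subset V$ has codimension $am$.

Use $W$ as the last mode and define
$$G(\mathbf x)=\langle\mathbf x_1\otimes\cdots\otimes\mathbf x_{d-1},\ \mathbf x_d\rangle.$$
Then $G\le1$ on $\mathbb S$. Equality holds when $\mathbf x_i=\mathbf e_1$ for $i<d$ and $\mathbf x_d=\mathbf e_1\otimes\cdots\otimes\mathbf e_1\in W$. At this point (6) holds with
$$F=\operatorname{dist}\Big(\bigotimes_{i<d}(1,\mathbf u_i),\,W\Big)^2\asymp\|\mathbf g\|^2+h^2\asymp\|\mathbf g\|^2+\ell^{2q}.$$
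So the Hessian of $\omega F$ in $\mathbf g$ is positive definite, and the minimum of $\omega F$ over small $\mathbf g$ is $\asymp\ell^{2q}$. By Lemma 2.4 and a change of the variable $\ell$, we get $1-G=\|\mathbf w\|^2+t^{2q}$. Now apply Proposition 4.1 and pad with zeros. □

**Corollary 4.5 (Exact Worst Case Rates).**

(1) *For $2\le n\le n'$, we have $p^*(2,n,n')=2n$. Every HOPM sequence in this format satisfies*
$$\|\mathbf x^{(k)}-\mathbf x^*\|=O\big(k^{-\frac1{2n-2}}\big),\qquad\sigma^*-\sigma_k=O\big(k^{-\frac n{n-1}}\big),$$
*and for some tensor both orders are attained on an open set of initial points.*

(2) *For fixed $d$ and $n_1,\dots,n_{d-2}$, we have $p^*(\mathbf n)\asymp n_{d-1}^{\,m}$, uniformly in $n_d\ge n_{d-1}$.*

*Proof.* The upper bounds follow from Theorem 3.3 and $B\le M^m$. For the lower bound in (1), take $m=1$ and $a=n$ in Theorem 4.4. For (2), take $a=\lfloor n_{d-1}/(m\,n_1\cdots n_{d-2})\rfloor$ when this number is at least $2$. Otherwise $n_{d-1}$ is bounded and $p^*\ge2$ suffices. □

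**Remark 4.6.** The extremal $2\times n\times n$ tensor produced by the proof is
$$G(\mathbf x,\mathbf y,\mathbf z)=x_1y_1z_1+\frac1{\sqrt2}\sum_{j=2}^n(x_1y_j+x_2y_{j-1})z_j.$$

## 5. Worst case rates in arbitrary formats

Theorem 4.4 needs a large last mode. In this section we remove that restriction by allowing the limit to be a saddle point.

**Theorem 5.1 (Worst Case Rate in Every Format).** *There is an absolute constant $c>0$ such that the following statements hold for all formats.*

(1) $p^*\ge(cM/m)^m\Lambda$.

(2) *$(c/\log d)^mB\le p^*\le4^mB+1$. If $n_1=\cdots=n_{d-2}$, then $p^*\ge c^mB$.*

(3) *$\log p^*/\log B\to1$ along every sequence of formats with $B^{1/m}\to\infty$. This includes every sequence with $m_{d-2}/M\to0$.*

(4) $B^c\le p^*\le B^3+1$.

The obstacle is the denominator $\sqrt{\nu_1\cdots\nu_d}$ in the chart (3). We first cancel it on a large manifold of singular vector tuples. We then perturb the tensor along this manifold, using two chains.

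**5.1. Large manifolds of singular vector tuples.**

**Definition 5.2.** A *frame* consists of a multilinear form $G_0$, possibly on subspaces of the $\mathbb R^{n_i}$, and analytic local coordinates $(\mathbf u,\mathbf w,\mathbf z)$ centered at a point $\mathbf x^*$ of the product of spheres, such that:

(i) $1-G_0$ is a nondegenerate quadratic form in $\mathbf w$;

(ii) $\mathbf u$ has one block for each mode, and the entries of the $i$-th block are linear forms in $\mathbf x_i$ divided by a common linear form that is positive at $\mathbf x_i^*$.

The size of the $i$-th block is the *capacity* of mode $i$.

It is enough to find $\mathbf u$ and $\mathbf w$ with independent differentials, since $\mathbf z$ can then be added. Capacities can be lowered by moving entries from $\mathbf u$ to $\mathbf z$.

The next proof uses equilateral polygons and anticommuting matrices. The latter are classical in Hurwitz–Radon theory; see [16] for their role in rank one approximation.

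**Lemma 5.3.** *Let $K\ge3$ and $n$ be integers with $n_{d-2}\le n\le n_{d-1}$. Call a mode $i\le d-2$ small if $n_i\le K$, and medium otherwise. There is a frame in which*

- *the last two modes have any prescribed capacities with sum at most $\max\{1,n-3\}$;*
- *each medium mode has capacity $m_i-2$;*
- *each small mode has capacity $m_i$, with at most $K$ exceptions.*

*If $n=2^K$, no exceptions are needed.*

*Proof.* Restrict the last two modes to $\mathbb R^n$. We first ignore the small modes.

If there are no medium modes, take $G_0=\mathbf x_{d-1}^{\mathsf T}\mathbf x_d$ at $(\mathbf e_1,\mathbf e_1)$. By Lemma 2.4, $1-G_0=\|\mathbf w\|^2$, where $\{\mathbf w=\mathbf 0\}$ is the diagonal. Each of the $n-1$ affine coordinates on the diagonal can be taken from either mode.

Otherwise, let $D\ge3$ be the number of medium modes plus two. Use the chart (3) for these $D$ modes, regard all $\mathbf u_i$ as vectors in $\mathbb R^{n-1}$, and take the multi-affine numerator
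$$P=2^{D/2-1}\Big(2-\frac D2-\sum_{i<j}\mathbf u_i^{\mathsf T}\mathbf u_j\Big).$$
With $\rho_i=\nu_i/2-1$ and $\mathbf s=\sum_i\mathbf u_i$, the corresponding form is
$$G_0=\frac{1+\frac12\sum_i\rho_i-\frac14\|\mathbf s\|^2}{\prod_i\sqrt{1+\rho_i}}=1+\frac14\sum_i\rho_i^2-\frac18\Big(\sum_i\rho_i\Big)^2-\frac14\|\mathbf s\|^2+O(\|(\rho,\mathbf s)\|^3).$$
The quadratic part is nondegenerate because $D\ne2$.

As base point, let the $\mathbf u_i^*$ be the $D$-th roots of unity in the plane of the first two coordinates. There $\rho=\mathbf 0$ and $\mathbf s=\mathbf 0$. The differentials of the $\rho_i$, $s_1$ and $s_2$ involve only the first two coordinates of each block. They are independent, because the directions in the plane perpendicular to the $\mathbf u_i^*$ span that plane.

For each $j\ge3$, use $s_j$ as a coordinate in place of either $u_{d-1,j}$ or $u_{d,j}$. The remaining $u_{i,j}$ with $j\ge3$ give the stated capacities. The Morse lemma in the variables $(\rho,\mathbf s)$ supplies $\mathbf w$.

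We now add the small modes. Choose real symmetric $2^K\times2^K$ matrices with $\gamma_j\gamma_l+\gamma_l\gamma_j=2\delta_{jl}I$ for $j,l\le K$. For example,
$$\gamma_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(K-j)}.$$
For a unit vector $\mathbf x$, the matrix $\gamma(\mathbf x)=\sum_jx_j\gamma_j$ is orthogonal.

Suppose $n=2^K$. Put $R=\prod_i\gamma_1\gamma(\mathbf x_i)$, the product being over the small modes, with base points $\mathbf x_i^*=\mathbf e_1$. Replace $\mathbf x_d$ by $R\mathbf x_d$ in $G_0$ and in $\mathbf w$. The new form is multilinear and satisfies (i). Since $R=I$ at the base point, $d\mathbf w$ changes only by combinations of the differentials of the small modes. So all affine coordinates of the small modes can be added to $\mathbf u$.

For general $n$, declare the $K$ largest small modes exceptional, or all of them if there are at most $K$. If no small mode remains, restrict the exceptional modes to dimension one, and we are done.

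Otherwise let $b\le K$ be the largest dimension of a remaining small mode. Restrict $b$ exceptional modes to $\mathbb R^b$, call their variables $\mathbf x_1',\dots,\mathbf x_b'$, and restrict the other exceptional modes to dimension one. Put
$$R=\prod_{j=1}^b\gamma_j\gamma(\mathbf x_j')\ \prod_i\gamma_1\gamma(\mathbf x_i),$$
where $i$ runs over the remaining small modes. At $\mathbf x_j'=\mathbf e_j$ and $\mathbf x_i=\mathbf e_1$ we have $R=I$.

The matrix $R$ lies in the compact group $\operatorname{Spin}(b)$, whose Lie algebra is spanned by the $\gamma_j\gamma_l$ with $j<l\le b$. Moving $\mathbf x_j'$ in the direction $\mathbf e_l$ gives the derivative $\gamma_j\gamma_l$. So $R$ is a submersion into this group already as a function of the $\mathbf x_j'$.

The multilinear form $G_1=2^{-K}\operatorname{tr}R$ satisfies $1-G_1=2^{-K-1}\|R-I\|_F^2$. As a function on the group, this has a nondegenerate minimum at $I$. Hence $G_1$ gives a frame on the small modes in which each non-exceptional mode has capacity $m_i$.

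Finally, $G_0$ and $G_1$ involve disjoint sets of modes, and
$$1-G_0G_1=Q_0(\mathbf w_0)+G_0\,Q_1(\mathbf w_1)$$
with $Q_0,Q_1$ nondegenerate. Rescaling $\mathbf w_1$ by $\sqrt{G_0}$ shows that $G_0G_1$ gives the required frame. □

**5.2. Coupling two chains.** The square of a multi-affine equation is not multi-affine. Instead, we take two chains on disjoint sets of modes and use the equations of each as Lagrange multipliers for the other.

**Proposition 5.4.** *Suppose the modes $1,\dots,d-2$ of a frame are divided into two sets, with lists of capacities $\boldsymbol\kappa,\boldsymbol\kappa'$ and sums $\kappa\ge\kappa'$. Suppose that, for an integer $a\ge1$, the modes $d-1$ and $d$ have capacities $(a-1)\kappa$ and $a\kappa-\kappa'+1$. Then*
$$p^*\ge a^{\kappa+\kappa'}\Lambda(\boldsymbol\kappa)\Lambda(\boldsymbol\kappa').$$

*Proof.* Put $q=a^\kappa\Lambda(\boldsymbol\kappa)$ and $q'=a^{\kappa'}\Lambda(\boldsymbol\kappa')$. We may assume $qq'\ge3$. Set aside one variable $\lambda$ of mode $d$. Attach mode $d-1$ to the first set and the rest of mode $d$ to the second. Each side now has $a\kappa$ variables.

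We seek a multi-affine polynomial $\Phi(\mathbf u)$ that takes the form

$$\Phi=Q_1(\mathbf w_1)+t^{qq'}\tag{14}$$

in local coordinates, with $Q_1$ nondegenerate and possibly some unused coordinates.

In a chain with exponent at least two, $dh(\mathbf 0)$ is a combination of the $dg_j(\mathbf 0)$. Subtracting that combination of the $g_j$ from $h$, we may assume $dh(\mathbf 0)=0$. We do so below.

Suppose $q'=1$. Take a chain $(\ell,\mathbf g,h)$ with exponent $q$ on the first side, and let $\mathbf g'$ consist of $a\kappa-1$ variables of the second side. In the coordinates $(\ell,\mathbf g)$, write $h=h(\ell,\mathbf 0)+\mathbf g^{\mathsf T}\mathbf c(\ell,\mathbf g)$. Then
$$\Phi=\mathbf g^{\mathsf T}\mathbf g'+h=\mathbf g^{\mathsf T}(\mathbf g'+\mathbf c)+h(\ell,\mathbf 0)$$
has the form (14). The case $q=1$ is symmetric.

Now suppose $q,q'\ge2$. Take the chains $(\ell,\mathbf g,h)$ and $(\ell',\mathbf g',h')$ of Lemma 4.3 on the two sides, and put
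$$\Phi=\mathbf g^{\mathsf T}\mathbf g'+\lambda(\ell'-h)+h'.$$
This is multi-affine, because the two sides use disjoint modes and neither $\ell'$ nor $h$ involves mode $d$. Use $(\ell,\mathbf g,\ell',\mathbf g',\lambda)$ as coordinates. The Hessian of $\Phi$ in $(\mathbf g,\lambda;\mathbf g',\ell')$ at the origin has the form $\left[\begin{smallmatrix}0&I\\I&*\end{smallmatrix}\right]$, so it is nonsingular. For fixed small $\ell$, the critical point in these variables satisfies
$$\mathbf g'=\lambda\,\partial_{\mathbf g}h,\qquad\lambda=-\partial_{\ell'}h',\qquad\mathbf g=-\partial_{\mathbf g'}h',\qquad\ell'=h.$$

Let $\ell\to0$. The first two equations give $\mathbf g'=o(|\lambda|)$ and $\lambda=O(|\ell'|^{q'-1}+\|\mathbf g'\|)$. Hence $\mathbf g'=o(|\ell'|^{q'-1})$. The third equation then gives $\mathbf g=O(|\ell'|)$. The fourth gives $\ell'=\ell^q(1+o(1))+o(\|\mathbf g\|)$, so $\ell'=\ell^q(1+o(1))$. Since
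$$h'=h'(\ell',\mathbf 0)+O\big((|\ell'|+\|\mathbf g'\|)\|\mathbf g'\|\big),$$
the critical value is
$$\mathbf g^{\mathsf T}\mathbf g'+h'=(\ell')^{q'}(1+o(1))=\ell^{qq'}(1+o(1)).$$
Lemma 2.4 now gives (14).

Let $\omega$ be the product of the $d$ denominators in Definition 5.2(ii). For a mode of capacity zero, use any linear form positive at the base point. Then $\omega\Phi$ is a multilinear form, and $G=G_0-\omega\Phi$ satisfies
$$1-G=Q(\mathbf w)+\omega Q_1(\mathbf w_1)+\omega t^{qq'},$$
where $Q=1-G_0$. Since $\omega>0$ near the base point, it can be absorbed into $\mathbf w_1$ and $t$. Proposition 4.1 gives a HOPM sequence of index $qq'$. □

**5.3. Proof of Theorem 5.1.** All constants in this proof are absolute unless they carry a subscript $\epsilon$.

[Proof of (1)] We choose the parameters in Lemma 5.3 and Proposition 5.4 as follows.

*Case A: $m_{d-1}\ge16m$.* Let $n=2^K$ be the largest power of two not exceeding $n_{d-1}$, and let $a=\lfloor n/(3m)\rfloor$. Then $n\ge16$ and $n>8m\ge n_{d-2}$.

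*Case B: $m_{d-1}<16m$.* Let $n=n_{d-1}$, $a=1$ and $K=\max\{3,\lceil\log_2M\rceil\}$.

In both cases
$$a\ge\frac M{17m},\qquad am\le M,\qquad\log_2M\le2K.$$
There are at most $m/K$ medium modes. So, compared with $m_1,\dots,m_{d-2}$, the capacities in Lemma 5.3 lose at most $2m/K$ variables in Case A, and at most $2m/K+K^2$ in Case B.

Sort these capacities in decreasing order and assign the modes alternately to the two sides. Then $0\le\kappa-\kappa'\le n-1$. Proposition 5.4 requires a total capacity of $(2a-1)\kappa-\kappa'+1$ in the last two modes. In Case A this is at most $2am\le2n/3\le n-3$. In Case B it equals $\kappa-\kappa'+1$, and it becomes at most $\max\{1,n-3\}$ after we discard $\min\{3,\kappa-\kappa'\}$ variables from the first side. So Lemma 5.3 provides the required frame.

By (12), the loss of one variable divides $a^\kappa\Lambda(\boldsymbol\kappa)$ by at most $am\le M$. The alternating assignment replaces the base $i$ in the last product of (12) by $\lceil i/2\rceil$, which costs a factor of at most $2^m$. Therefore
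$$p^*\ge2^{-m}a^m\Lambda\,M^{-2m/K-r},$$
where $r=0$ in Case A and $r=K^2+3$ in Case B. We have $M^{2m/K}\le16^m$. In Case B, $M<17m$, so $r\log M\le C\log^3(17m)\le Cm$. This proves (1).

[Proof of (2)] The upper bound is Theorem 3.3. Write $B=\binom Mm B_0$ with $B_0=m!/(m_1!\cdots m_{d-2}!)$. For $s\ge1$, the number $B_0\Lambda^{-s}$ is one term in the multinomial expansion of $(\sum_{i\le d-2}i^{-s})^m$. Hence

$$B\le\Big(\frac{eM}m\Big)^m\Lambda^s\Big(\sum_{i\le d-2}i^{-s}\Big)^m.\tag{15}$$

Taking $s=1$ and using part (1) gives $p^*\ge(c/\log d)^mB$. If $n_1=\cdots=n_{d-2}$, then $\Lambda=((d-2)!)^{m_1}$ and $B_0\le(d-2)^m\le e^m\Lambda$. Part (1) then gives $p^*\ge c^mB$.

[Proof of (3)] Taking $s=1+\epsilon$ in (15) and using part (1), we obtain

$$\log B\le(1+\epsilon)\log p^*+C_\epsilon m\tag{16}$$

for every $\epsilon>0$. Also $\log p^*\le\log B+m\log5$. These two inequalities give the limit. The last assertion follows from

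$$B\ge\Big(\frac Mm\Big)^m\frac{m!}{m_{d-2}^{\,m}}\ge\Big(\frac M{e\,m_{d-2}}\Big)^m.\tag{17}$$

[Proof of (4)] We have
$$B=\prod_{i\le d-2}\binom{m_i+\cdots+m_{d-1}}{m_i}\ge\prod_{i\le d-2}\binom{2m_i}{m_i}\ge2^m,$$
so $p^*\le4^mB+1\le B^3+1$.

For the lower bound, take $\epsilon=1$ in (16). If $\log B\ge2C_1m$, then $\log p^*\ge\frac14\log B$. Otherwise (17) gives $M\le Cm_{d-2}$, and hence $\log B\le Cm_{d-2}$. It remains to show that $\log p^*\ge c\,m_{d-2}$.

Since $p^*\ge2$, we may assume $m_{d-2}\ge6$. Use Lemma 5.3 with $K=3$ and $n=n_{d-1}$. Lower the capacity of mode $d-2$ to $\kappa=\lfloor m_{d-2}/3\rfloor-1$, and lower those of the preceding modes to zero. As $3\kappa+1\le n-3$, Proposition 5.4 applies with $a=2$ and $\kappa'=0$. It gives $p^*\ge2^\kappa$, which completes the proof. □

**Remark 5.5 (Discussion of sharpness).** For each fixed order $d$, Theorem 5.1 gives $(p^*)^{1/m}\asymp M/m$, uniformly in all the dimensions. Thus the worst case exponent is polynomial when only two dimensions grow, and exponential for $n\times n\times n$ tensors.

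Three points remain open. We do not determine the base of this exponential. We do not know whether the factor $\log d$ in Theorem 5.1(2) can always be removed. Finally, the sequences of this section converge to saddle points from specially chosen initial points. We obtain open sets of slow initial points only under the hypotheses of Theorem 4.4.
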